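# NECESSARY AND SUFFICIENT CONDITIONS FOR THE EXISTENCE AND BOUNDEDNESS OF STRONG KKT MULTIPLIERS IN LIPSCHITZ MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

We study strong Karush-Kuhn-Tucker multipliers, expressed through bounded upper semi-regular convexificators, for locally Lipschitz multiobjective problems in $\mathbb R^n$ with inequality, equality and closed set constraints. For $C^1$ equalities and the Clarke normal cone, we show that the multiplier set is nonempty and bounded for every choice of convexificators of the objectives if and only if two conditions hold. One is a Mangasarian-Fromovitz condition on the constraints alone. The other, lexicographic properness, involves at most $n$ iterated Dini derivatives, and $n$ cannot be lowered. A sufficient condition of the same type is proved for Lipschitz equalities and the limiting normal cone. Under its constraint qualification it applies to all local Geoffrion properly efficient solutions, including the isolated ones, for which we give sharp bounds on the multipliers.

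*AMS 2010 Subject Classification:* 90C29, 90C46, 49J52.

*Key words:* strong KKT multipliers, convexificator, theorem of the alternative, lexicographic properness, proper and isolated efficiencies.

## 1. INTRODUCTION

A Karush-Kuhn-Tucker (KKT) multiplier of a multiobjective problem is called strong if it gives every objective a positive weight. For smooth programs without a set constraint, Tucker's theorem of the alternative shows that such a multiplier exists exactly when no linearized feasible direction improves one objective to first order without worsening another. This is the properness condition of Kuhn and Tucker [18], which is closely related to the bounded trade-offs of Geoffrion [10].

For nonsmooth data this argument breaks down, because the cones involved need not be closed. Strong multipliers have been obtained, with subdifferentials or with convexificators [7, 15], under regularity conditions involving the objectives; see [13, 14, 19]. Necessary conditions at properly efficient and isolated efficient solutions are given in [4, 12, 25].

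Gauvin [9] proved that, at a minimizer of a smooth program, the multiplier set is nonempty and bounded exactly when the Mangasarian-Fromovitz qualification holds. His theorem has been carried over to Lipschitz programs [16, 23], to vector problems [6, 8] and to convexificators [1, 20]. The work closest to ours is that of Ansari Ardali and Nobakhtian [2, Theorems 3.11 and 3.13]. They prove that the strong multiplier set is nonempty and bounded at local isolated efficient solutions and at local minimizers of a positively weighted sum. They assume $C^1$ equalities, a Clarke tangent cone with nonempty interior, and a qualification (CQ2) that involves the objectives. We shall see that their hypotheses force $p\le n-q+1$, where $p$, $n$ and $q$ are the numbers of objectives, variables and equalities.

Here we replace these sufficient conditions by a characterization. The data are locally Lipschitz, the constraint set is closed, and the convexificators are bounded and upper semi-regular. No interior point is needed, and $p\ge2$ is arbitrary.

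- For $C^1$ equalities and the Clarke normal cone, Theorem 3.11 determines exactly when the strong multiplier set is nonempty and bounded, both for one choice of convexificators of the objectives and for all choices. It also determines which convex sets of positive weights must contain the weight vector of a multiplier.
- Theorem 3.15 gives a corresponding sufficient condition for Lipschitz equalities and the limiting normal cone, under a weaker qualification. We do not claim that properness is necessary in this setting.
- Under that qualification, Theorem 3.16 gives sharp bounds for the multipliers at local Geoffrion properly efficient solutions. These include both classes of solutions treated in [2].

The boundedness arguments follow Gauvin. The main new ingredient is Theorem 3.7, a theorem of the alternative for Lipschitz positively homogeneous maps on closed cones. Its proof draws on facial reduction [3], lexicographic separation [21], the iterated derivatives of Nesterov [22] and the repeated linearization of Gfrerer [11]. Convex majorants that are exact in one direction are classical [5]; we need majorants that remain exact through several differentiations. The passage from a trade-off bound to a polyhedral set of weights is a standard device [17].

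Section 2 collects notation and calculus rules. Section 3 contains the auxiliary results, the main theorems with examples, and a characterization of proper efficiency for convex problems.

## 2. PRELIMINARIES

We write $\mathbb B$ for the closed unit ball of the Euclidean space $\mathbb R^n$ and $e_1,\dots,e_n$ for its standard basis. For a nonempty set $A$, let
$$\sigma_A(u)=\sup_{\xi\in A}\langle\xi,u\rangle,\qquad A^-=\{u:\sigma_A(u)\le0\}.$$
Cones contain the origin and need not be convex. A vector is *lexicographically nonnegative* if it is zero or its first nonzero entry is positive.

Let $Z$ be closed and $z\in Z$. The contingent cone $T^B(Z,z)$ consists of the limits of sequences $v_\nu$ such that $z+t_\nu v_\nu\in Z$ for some $t_\nu\downarrow0$. The limiting normal cone $N(Z,z)$ consists of the limits of sequences $\eta_\nu\in T^B(Z,z_\nu)^-$ with $z_\nu\in Z$ and $z_\nu\to z$. The Clarke cones are
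$$N^c(Z,z)=\operatorname{cl}\operatorname{co}N(Z,z),\qquad T^c(Z,z)=N^c(Z,z)^-.$$
For a closed convex cone $T$ we have $N(T,0)=T^-$. The symbol $\partial$ denotes the limiting subdifferential, which is the usual one for convex functions.

Let $\psi$ be real valued and Lipschitz near $z$. Its upper Dini derivative
$$\psi^+(z;v)=\limsup_{t\downarrow0}\frac{\psi(z+tv)-\psi(z)}{t}$$
is positively homogeneous and Lipschitz in $v$, with the same constant as $\psi$. Moreover,
$$\limsup_{\nu}\frac{\psi(z+t_\nu v_\nu)-\psi(z)}{t_\nu}\le\psi^+(z;v)\quad\text{if }t_\nu\downarrow0,\ v_\nu\to v.\tag{2.1}$$
For vector functions, Dini derivatives are taken componentwise.

A closed set $\partial^*\psi(z)$ is an *upper semi-regular convexificator* of $\psi$ at $z$ if $\psi^+(z;\cdot)\le\sigma_{\partial^*\psi(z)}$; see [7]. Given a positively homogeneous map $\varphi:\mathbb R^n\to\mathbb R^p$, we call $F=(F_1,\dots,F_p)$ a *majorant* of $\varphi$ if each $F_k$ is nonempty, compact and convex, and $\varphi_k\le\sigma_{F_k}$. Thus the majorants of $f^+(\bar x;\cdot)$ are precisely the tuples $(\operatorname{co}\partial^*f_k(\bar x))_k$ formed from bounded upper semi-regular convexificators.

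LEMMA 2.1 ([24, 6.27, 8.15, 9.24, 10.50]). *Let $Z\subset\mathbb R^n$ be closed, let $z\in Z$, and let $\Phi:\mathbb R^n\to\mathbb R^l$ be Lipschitz near $z$ with constant $\ell$.*

(a) *If a finite convex function $\psi$ has a local minimum on $Z$ at $z$, then $0\in\partial\psi(z)+N(Z,z)$.*

(b) *For $v\in T^B(Z,z)$, we have $N(T^B(Z,z),v)\subset N(T^B(Z,z),0)\subset N(Z,z)$. In particular, $N(T,u)\subset N(T,0)$ for a closed cone $T$ and $u\in T$.*

(c) *The set $\{(y,\xi):\xi\in\partial\langle y,\Phi\rangle(z)\}$ is a closed cone on which $\|\xi\|\le\ell\|y\|$.*

(d) *Let $D$ be closed and $\Phi(z)\in D$. Suppose that $y=0$ is the only $y\in N(D,\Phi(z))$ with $0\in\partial\langle y,\Phi\rangle(z)+N(Z,z)$. Then*
$$N(Z\cap\Phi^{-1}(D),z)\subset\bigcup_{y\in N(D,\Phi(z))}\big(\partial\langle y,\Phi\rangle(z)+N(Z,z)\big).$$

## 3. MAIN RESULTS

Let $f:\mathbb R^n\to\mathbb R^p$ with $p\ge2$, $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^q$ and $C\subset\mathbb R^n$. We consider the problem
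$$(P)\qquad\min\{f(x):x\in S\},\qquad S=\{x\in C:\ g_i(x)\le0\text{ for all }i,\ h(x)=0\}.$$
Fix $\bar x\in S$ and put $I(\bar x)=\{i:g_i(\bar x)=0\}$.

*Assumption 3.1.* The set $C$ is closed, and $f,g,h$ are Lipschitz near $\bar x$. For each $i\in I(\bar x)$ a bounded upper semi-regular convexificator $\partial^*g_i(\bar x)$ is fixed, and $G_i=\operatorname{co}\partial^*g_i(\bar x)$.

This assumption is in force throughout. As the multiplier conditions are local, we may treat $f,g,h$ as Lipschitz on $\mathbb R^n$. By a *choice* $F$ we mean a majorant of $f^+(\bar x;\cdot)$. Put
$$\Delta=\Big\{\lambda\in\mathbb R^p:\lambda_k>0\text{ for all }k,\ \sum_k\lambda_k=1\Big\},$$
$$\mathcal M=\{(\mu,\gamma)\in\mathbb R^m_+\times\mathbb R^q:\mu_i=0\text{ for }i\notin I(\bar x)\}.$$
For $(\mu,\gamma)\in\mathcal M$ define
$$Z(\mu,\gamma)=\sum_{i\in I(\bar x)}\mu_iG_i+\sum_{j=1}^q\gamma_j\nabla h_j(\bar x)+N^c(C,\bar x),$$
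$$Z_M(\mu,\gamma)=\sum_{i\in I(\bar x)}\mu_iG_i+\partial\langle\gamma,h\rangle(\bar x)+N(C,\bar x).$$
The first set, and everything defined from it, is used only when $h$ is $C^1$. In that case $Z_M(\mu,\gamma)\subset Z(\mu,\gamma)$. The strong KKT multiplier set of [2] is
$$\Lambda(F)=\Big\{(\lambda,\mu,\gamma)\in\Delta\times\mathcal M:\ 0\in\sum_k\lambda_kF_k+Z(\mu,\gamma)\Big\}.$$
We define $\Lambda_M(F)$ in the same way from $Z_M$.

*Definition 3.2.* The point $\bar x$ is a *local Geoffrion properly efficient solution with bound $\beta\ge1$* if, for all $x\in S$ near $\bar x$, the vector $y=f(x)-f(\bar x)$ satisfies
$$\max_ky_k\ge0,\qquad-\min_ky_k\le\beta\max_ky_k.\tag{3.1}$$

This is the local form of the definition in [10], and it covers both notions used in [2]:

- Suppose that $\bar x$ locally minimizes $\langle\eta,f\rangle$ on $S$, with all $\eta_k>0$. Then (3.1) holds with $\beta=(p-1)\max_{k,s}\eta_s/\eta_k$, since $-\eta_ky_k\le\sum_{s\ne k}\eta_sy_s$.
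- Suppose that $\bar x$ is a local isolated efficient solution, that is, $\max_ky_k\ge M\|x-\bar x\|$ for $x\in S$ near $\bar x$, with $M>0$. Then (3.1) holds with $\beta=\ell/M$, where $\ell\ge M$ is a common Lipschitz constant of the $f_k$.

We now introduce the first-order notion that governs the existence of strong multipliers.

*Definition 3.3.* Let $T\subset\mathbb R^n$ be a closed cone, and let $\varphi:\mathbb R^n\to\mathbb R^p$ be Lipschitz and positively homogeneous. A *flag* in $T$ is an orthonormal system $(u_1,\dots,u_r)$, $r\ge1$, such that $u_j\in T_{j-1}$ for each $j$, where
$$T_0=T,\qquad T_j=T^B(T_{j-1},u_j).$$
Along a flag we put
$$\varphi^0=\varphi,\qquad\varphi^j=(\varphi^{j-1})^+(u_j;\cdot),\qquad y^j=\varphi^{j-1}(u_j).$$
Let $W\subset\Delta$ be nonempty and convex. We say that $\varphi$ is *$W$-proper on $T$* if for each flag there is $\lambda\in W$ such that
$$(\langle\lambda,y^1\rangle,\dots,\langle\lambda,y^r\rangle)\ \text{ is lexicographically nonnegative.}\tag{3.2}$$
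If $W=\Delta$, we say that $\varphi$ is *lexicographically proper* on $T$.

Lexicographic properness thus means that, along every flag, *the first nonzero vector among $y^1,\dots,y^r$, if there is one, has a positive component*. Flags of length one give the Kuhn-Tucker condition. Every flag has length at most $\dim\operatorname{span}T$. Clearly $W$-properness is preserved when $T$ is made smaller or $W$ larger.

For compact sets of weights, flags of length one suffice.

LEMMA 3.4. *Let $W\subset\Delta$ be nonempty, compact and convex.*

(a) *The map $\varphi$ is $W$-proper on $T$ if and only if $\sigma_W(\varphi(u))\ge0$ for all $u\in T$.*

(b) *If $\sigma_W(f(x)-f(\bar x))\ge0$ for all $x\in S$ near $\bar x$, then $f^+(\bar x;\cdot)$ is $W$-proper on $T^B(S,\bar x)$.*

*Proof.* Let $\psi$ be a Lipschitz map into $\mathbb R^p$ and $Z$ a closed set. Suppose that $\sigma_W\circ\psi\ge0$ on $Z$ near $z\in Z$, and that $\sigma_W(\psi(z))=0$. Put $W'=\{\lambda\in W:\langle\lambda,\psi(z)\rangle=0\}$, which is nonempty, compact and convex. We claim that
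$$\sigma_{W'}(\psi^+(z;v))\ge0\qquad\text{for all }v\in T^B(Z,z).\tag{3.3}$$
Take $z+t_\nu v_\nu\in Z$ with $t_\nu\downarrow0$ and $v_\nu\to v$. For large $\nu$ there is $\lambda^\nu\in W$ with
$$\langle\lambda^\nu,\psi(z+t_\nu v_\nu)\rangle\ge0\ge\langle\lambda^\nu,\psi(z)\rangle.$$
Along a subsequence, $\lambda^\nu\to\lambda$ and $(\psi(z+t_\nu v_\nu)-\psi(z))/t_\nu\to y$. Then $\lambda\in W'$ and $\langle\lambda,y\rangle\ge0$. By (2.1), $y\le\psi^+(z;v)$ componentwise, and (3.3) follows.

In (a), necessity follows from flags of length one. For sufficiency we prove (3.2) by induction on $r$, for all $\varphi,T,W$ at once. If $\sigma_W(y^1)>0$, a maximizing $\lambda$ satisfies (3.2). Otherwise $\sigma_W(y^1)=0$, and we apply the claim with $\psi=\varphi$, $Z=T$, $z=u_1$. If $r=1$, any $\lambda\in W'$ works. If $r>1$, (3.3) allows us to apply the induction hypothesis to $\varphi^1,T_1,W'$ and the flag $(u_2,\dots,u_r)$.

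Part (b) follows from (a) and (3.3) with $\psi=f-f(\bar x)$, $Z=S$, $z=\bar x$. $\square$

For $0<c\le1/p$, let $W_c=\{\lambda\in\Delta:\lambda_k\ge c\text{ for all }k\}$.

LEMMA 3.5. *Let $\bar x$ be a local Geoffrion properly efficient solution with bound $\beta$, and let $c=1/((p-1)(1+\beta))$. Then $f^+(\bar x;\cdot)$ is $W_c$-proper, hence lexicographically proper, on $T^B(S,\bar x)$.*

*Proof.* Since $\beta\ge1$ and $p\ge2$, we have $c\le1/p$. Let $y$ satisfy (3.1). Give weight $1-(p-1)c$ to a largest component of $y$ and weight $c$ to the others. This yields
$$\sigma_{W_c}(y)\ge(1-(p-1)c)\max_ky_k+(p-1)c\min_ky_k\ge\big(1-(p-1)c(1+\beta)\big)\max_ky_k=0.$$
Now apply Lemma 3.4(b). $\square$

The next lemma lifts a majorant of a derivative to a majorant of the function itself.

LEMMA 3.6. *Let $\psi:\mathbb R^n\to\mathbb R$ be Lipschitz and positively homogeneous, and let $u\in\mathbb R^n$. Let $D$ be a nonempty compact convex set with $\psi^+(u;\cdot)\le\sigma_D$. Then there is a nonempty compact convex set $A$ such that*
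$$\psi\le\sigma_A,\qquad\sigma_A(u)=\psi(u),\qquad\{\xi\in A:\langle\xi,u\rangle=\psi(u)\}\subset D.$$

*Proof.* For $t>0$ put
$$\varepsilon(t)=\sup_{0<\|w\|\le t}\frac{\max\{0,\ \psi(u+w)-\psi(u)-\sigma_D(w)\}}{\|w\|}.$$
This function is bounded and nondecreasing. By (2.1) and compactness of the unit sphere, $\varepsilon(t)\to0$ as $t\downarrow0$. Hence $\omega(t)=\int_0^{2t}\varepsilon(\tau)\,d\tau$ is convex and nondecreasing, with $t\varepsilon(t)\le\omega(t)=o(t)$. The finite convex function
$$\theta(x)=\psi(u)+\sigma_D(x-u)+\omega(\|x-u\|)$$
therefore satisfies $\theta\ge\psi$, $\theta(u)=\psi(u)$ and $\partial\theta(u)=D$.

Define $s(x)=\inf_{t>0}t\,\theta(x/t)$. Since $\psi$ is positively homogeneous, $\psi\le s\le\theta$. Thus $s$ is finite and $s(u)=\psi(u)$. The function $s$ is positively homogeneous, and it is convex because $(x,t)\mapsto t\theta(x/t)$ is jointly convex. So $s=\sigma_A$ for a nonempty compact convex set $A$.

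Finally, let $\xi\in A$ with $\langle\xi,u\rangle=\psi(u)$. For every $x$,
$$\langle\xi,x-u\rangle\le s(x)-\psi(u)\le\theta(x)-\theta(u).$$
Hence $\xi\in\partial\theta(u)=D$. $\square$

We can now prove the theorem of the alternative.

THEOREM 3.7. *Let $\varphi$, $T$ and $W$ be as in Definition 3.3.*

(a) *If $\varphi$ is $W$-proper on $T$, then for every majorant $F$ of $\varphi$ there is $\lambda\in W$ with*
$$0\in\sum_k\lambda_kF_k+N(T,0).$$

(b) *If $\varphi$ is not $W$-proper on $T$, then there is a majorant $F$ of $\varphi$ such that*
$$0\notin\sum_k\lambda_kF_k+T^-\qquad\text{for all }\lambda\in W.$$

*Proof.* (a) The set $E=\bigcup_{\lambda\in W}\sum_k\lambda_kF_k$ is convex, because $W$ and the $F_k$ are convex. We prove that $0\in E+N(T,0)$ whenever there is a subspace $V$ such that

1. $T+V=T$ and $E\subset V^\perp$;
2. every flag in $T$ whose vectors lie in $V^\perp$ satisfies (3.2) for some $\lambda\in W$.

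Assertion (a) is the case $V=\{0\}$. We use downward induction on $\dim V$.

*Case 1: for each unit vector $u\in T\cap V^\perp$ there is $\xi\in E$ with $\langle\xi,u\rangle>0$.* This includes the initial case $V=\mathbb R^n$. By compactness there is a nonempty finite set $E_0\subset E$ with $\sigma_{E_0}\ge0$ on $T\cap V^\perp$. Since $T=(T\cap V^\perp)+V$ and $E_0\subset V^\perp$, we have $\sigma_{E_0}\ge0$ on $T$. Lemma 2.1(a) gives
$$0\in\operatorname{co}E_0+N(T,0)\subset E+N(T,0).$$

*Case 2: some unit vector $u\in T\cap V^\perp$ satisfies $\sigma_E(u)\le0$.* Then
$$\langle\lambda,\varphi(u)\rangle\le\sum_k\lambda_k\sigma_{F_k}(u)\le0\qquad\text{for all }\lambda\in W.\tag{3.4}$$
Condition 2 for the flag $(u)$ shows that the convex set
$$W'=\{\lambda\in W:\langle\lambda,\varphi(u)\rangle=0\}$$
is nonempty. Its elements have positive components, so (3.4) forces $\varphi_k(u)=\sigma_{F_k}(u)$ for every $k$. Put
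$$\varphi'=\varphi^+(u;\cdot),\qquad T'=T^B(T,u),\qquad V'=V+\mathbb Ru,$$
$$F_k'=\partial\sigma_{F_k}(u)=\{\xi\in F_k:\langle\xi,u\rangle=\varphi_k(u)\}.$$
Since $\varphi_k\le\sigma_{F_k}$ with equality at $u$, we get $\varphi'_k\le(\sigma_{F_k})^+(u;\cdot)=\sigma_{F'_k}$. Thus $F'$ is a majorant of $\varphi'$. The set $E'$ formed from $W'$ and $F'$ lies in $E\cap u^\perp\subset(V')^\perp$.

Next, $T+V=T$ implies $T'+V=T'$. If $u+t_\nu v_\nu\in T$ with $t_\nu\downarrow0$ and $v_\nu\to v$, then for $a\in\mathbb R$ and large $\nu$,
$$u+t_\nu(v_\nu+au+at_\nu v_\nu)=(1+at_\nu)(u+t_\nu v_\nu)\in T.$$
So $v+au\in T'$. Hence $T'+V'=T'$, and the new data satisfy condition 1.

Let $(u_1,\dots,u_r)$ be a flag in $T'$ with vectors in $(V')^\perp$. Then $(u,u_1,\dots,u_r)$ is a flag in $T$ with vectors in $V^\perp$, so it satisfies (3.2) for some $\lambda\in W$. By (3.4), the first entry of the vector in (3.2) is zero. Thus $\lambda\in W'$ and the remaining entries are lexicographically nonnegative. This is condition 2 for the new data.

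Since $\dim V'=\dim V+1$, induction and Lemma 2.1(b) give
$$0\in E'+N(T',0)\subset E+N(T,u)\subset E+N(T,0).$$

(b) Take a flag $(u_1,\dots,u_r)$ for which (3.2) fails for every $\lambda\in W$. Let $F^r_k=\ell\mathbb B$, where $\ell$ is a Lipschitz constant of $\varphi$. Then $F^r$ is a majorant of $\varphi^r$. Applying Lemma 3.6 componentwise for $j=r,\dots,1$, we obtain majorants $F^{j-1}$ of $\varphi^{j-1}$ with
$$\sigma_{F_k^{j-1}}(u_j)=y^j_k,\qquad\{\xi\in F_k^{j-1}:\langle\xi,u_j\rangle=y^j_k\}\subset F_k^j.\tag{3.5}$$

Let $F=F^0$. Suppose that $\sum_k\lambda_k\xi_k+\eta=0$ with $\lambda\in W$, $\xi_k\in F_k$ and $\eta\in T^-$. By the choice of the flag, there is an index $s$ with $\langle\lambda,y^j\rangle=0$ for $j<s$ and $\langle\lambda,y^s\rangle<0$.

Assume that, for some $j\le s$, we have $\xi_k\in F_k^{j-1}$ for all $k$ and $\eta\in T_{j-1}^-$. This is true for $j=1$. Then
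$$0=\sum_k\lambda_k\langle\xi_k,u_j\rangle+\langle\eta,u_j\rangle\le\langle\lambda,y^j\rangle.\tag{3.6}$$
If $j<s$, equality holds in (3.6). Hence $\langle\xi_k,u_j\rangle=y_k^j$ for all $k$, and $\langle\eta,u_j\rangle=0$. The first relation and (3.5) give $\xi_k\in F_k^j$. The second gives $\langle\eta,v\rangle\le0$ whenever $u_j+tv\in T_{j-1}$ with $t>0$, so $\eta\in T_j^-$.

By induction (3.6) holds for $j=s$, which contradicts $\langle\lambda,y^s\rangle<0$. $\square$

We return to $(P)$. The following are the usual dual forms of the Mangasarian-Fromovitz qualification. They do not involve the objectives.

*Definition 3.8.* We say that (CQ) holds at $\bar x$ if $(0,0)$ is the only pair $(\mu,\gamma)\in\mathcal M$ with $0\in Z(\mu,\gamma)$. Condition (CQ$_M$) is defined in the same way from $Z_M$.

For $C^1$ equalities, (CQ) implies (CQ$_M$). Put
$$\kappa=\inf\{\|z\|:z\in Z(\mu,\gamma),\ (\mu,\gamma)\in\mathcal M,\ \|(\mu,\gamma)\|_1=1\},$$
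with $\inf\emptyset=+\infty$, and define $\kappa_M$ likewise. For a choice $F$, let $R(F)=\max\{\|\xi\|:\xi\in\bigcup_kF_k\}$.

LEMMA 3.9. *The infimum $\kappa_M$ is attained when it is finite, and (CQ$_M$) holds if and only if $\kappa_M>0$. In that case $\|(\mu,\gamma)\|_1\le R(F)/\kappa_M$ on $\Lambda_M(F)$. For $C^1$ equalities, the same statements hold for $\kappa$, (CQ) and $\Lambda(F)$.*

*Proof.* Along a minimizing sequence, the multipliers, the elements of $G_i$ and the elements of $\partial\langle\gamma,h\rangle(\bar x)$ are bounded. Hence so are the normals. Closedness and Lemma 2.1(c) give attainment.

Since $Z_M(t\mu,t\gamma)=tZ_M(\mu,\gamma)$ for $t>0$, the equivalence follows. If $(\lambda,\mu,\gamma)\in\Lambda_M(F)$, then $Z_M(\mu,\gamma)$ contains a vector of norm at most $R(F)$, and homogeneity gives the bound. The proof for $Z$ is the same. $\square$

We shall use two linearized cones. With $\Omega=\{x\in C:h(x)=0\}$, they are
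$$L=\{u\in T^c(C,\bar x):\nabla h(\bar x)u=0,\ \sigma_{G_i}(u)\le0\text{ for }i\in I(\bar x)\},$$
$$L_M=\{u\in T^B(\Omega,\bar x):\sigma_{G_i}(u)\le0\text{ for }i\in I(\bar x)\}.$$

LEMMA 3.10. (a) *If $h$ is $C^1$ and (CQ) holds, then $N(L,0)=L^-=\bigcup_{\mathcal M}Z(\mu,\gamma)$.*

(b) *If (CQ$_M$) holds, then $N(L_M,0)\subset\bigcup_{\mathcal M}Z_M(\mu,\gamma)$ and $L_M\subset T^B(S,\bar x)$.*

*Proof.* (a) The cone $L$ is closed and convex, and each $Z(\mu,\gamma)$ lies in $L^-$. For the reverse inclusion, apply Lemma 2.1(d) at the origin to the set $T^c(C,\bar x)$ with the constraints $\sigma_{G_i}(u)\le0$ and $\nabla h(\bar x)u=0$. The qualification required there is (CQ).

(b) Put $T=T^B(\Omega,\bar x)$. By (CQ$_M$) with $\mu=0$ and Lemma 2.1(b),(d),
$$N(T,0)\subset N(\Omega,\bar x)\subset\bigcup_\gamma Z_M(0,\gamma).$$
Using (CQ$_M$) again, we obtain
$$0\in\sum_{i\in I(\bar x)}\mu_iG_i+N(T,0),\quad\mu_i\ge0\ \Longrightarrow\ \mu_i=0\text{ for all }i\in I(\bar x).\tag{3.7}$$
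Lemma 2.1(d), applied to $T$ with the constraints $\sigma_{G_i}\le0$, gives the first inclusion.

If $I(\bar x)=\emptyset$, then $S=\Omega$ near $\bar x$ and the second inclusion is clear. Otherwise let $G=\operatorname{co}\bigcup_{i\in I(\bar x)}G_i$.

Suppose that $v\in T$ and $\sigma_G(v)<0$, and take $\bar x+t_\nu v_\nu\in\Omega$ with $t_\nu\downarrow0$ and $v_\nu\to v$. For large $\nu$ these points satisfy the active inequalities by (2.1), and the inactive ones by continuity. Hence $v\in T^B(S,\bar x)$.

If some $u\in L_M$ were not a limit of such vectors $v$, it would be a local minimizer of $\sigma_G$ on $T$. Lemma 2.1(a),(b) would give $0\in G+N(T,0)$, contrary to (3.7). Since $T^B(S,\bar x)$ is closed, the inclusion follows. $\square$

Our main theorem requires no efficiency assumption on $\bar x$.

THEOREM 3.11. *Let Assumption 3.1 hold, let $h$ be $C^1$, and let $W\subset\Delta$ be nonempty and convex. The following are equivalent.*

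(a) *For every choice $F$, the set $\Lambda(F)$ is bounded and contains a multiplier with $\lambda\in W$.*

(b) *(CQ) holds and $f^+(\bar x;\cdot)$ is $W$-proper on $L$.*

*In particular, $\Lambda(F)$ is nonempty and bounded for every choice $F$ if and only if (CQ) holds and $f^+(\bar x;\cdot)$ is lexicographically proper on $L$.*

*For a single choice $F$, the set $\Lambda(F)$ is nonempty and bounded if and only if (CQ) holds and $(\sigma_{F_1},\dots,\sigma_{F_p})$ is lexicographically proper on $L$.*

*Proof.* Assume (b). Theorem 3.7(a) and Lemma 3.10(a) provide a multiplier with $\lambda\in W$. Lemma 3.9 gives boundedness.

Next, suppose that $\Lambda(F)$ is nonempty and bounded for some $F$. Take $(\lambda,\mu,\gamma)\in\Lambda(F)$, and let $(\mu',\gamma')\in\mathcal M$ satisfy $0\in Z(\mu',\gamma')$. Since the $G_i$ and $N^c(C,\bar x)$ are convex,
$$(\lambda,\mu+t\mu',\gamma+t\gamma')\in\Lambda(F)\qquad\text{for all }t\ge0.$$
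Boundedness forces $(\mu',\gamma')=0$, so (CQ) holds.

Now assume (a). Then (CQ) holds by the preceding paragraph. Since $Z(\mu,\gamma)\subset L^-$, every choice $F$ satisfies $0\in\sum_k\lambda_kF_k+L^-$ for some $\lambda\in W$. By Theorem 3.7(b), $f^+(\bar x;\cdot)$ is $W$-proper on $L$.

For the last assertion, apply the equivalence with $W=\Delta$ to the objectives $x\mapsto\sigma_{F_k}(x-\bar x)$. Their choices are exactly the tuples of compact convex sets $\tilde F_k\supset F_k$. Such tuples satisfy $\Lambda(\tilde F)\supset\Lambda(F)$, and $\Lambda(\tilde F)$ is bounded under (CQ). So (a) holds for these objectives if and only if $\Lambda(F)$ is nonempty and bounded. $\square$

*Remark 3.12.* Under (CQ) the gradients $\nabla h_j(\bar x)$ are linearly independent, so flags in $L$ have length at most $n-q$.

Also, in (a) it suffices to test choices contained in the Clarke subdifferentials $\partial^cf_k(\bar x)$. Indeed, if $f_k^\circ$ denotes the Clarke derivative, then for all $u$ and $w$,
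$$f_k^+(\bar x;u)\le f_k^+(\bar x;w)+f_k^\circ(\bar x;u-w)\le\sigma_{F_k}(w)+f_k^\circ(\bar x;u-w).$$
The infimum of the right side over $w$ is therefore a finite sublinear function of $u$, namely the support function of $F_k\cap\partial^cf_k(\bar x)$. These intersections thus form a choice, whose multiplier set is contained in $\Lambda(F)$.

The next example shows that flags of length $n$ are needed, even for two convex objectives and no constraints.

*Example 3.13.* Let $n\ge2$, $S=C=\mathbb R^n$ and $\bar x=0$. Put
$$\psi_j(x)=\max_{j\le i\le n}\big(\|(x_i,\dots,x_n)\|-x_i\big),\qquad f(x)=(\psi_1(x),-x_n).$$
The origin is efficient, since $\psi_1(x)\le0$ forces $x\in\mathbb R_+e_1$.

Each $\psi_j$ is nonnegative, and $e_j$ is the only unit vector of $\operatorname{span}\{e_j,\dots,e_n\}$ at which it vanishes. Moreover, $\psi_j^+(e_j;\cdot)=\psi_{j+1}$ for $j<n$. Along the flag $(e_1,\dots,e_n)$ we therefore have
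$$y^1=\dots=y^{n-1}=0,\qquad y^n=(0,-1).$$
If a flag first departs from this one at step $s$, its first nonzero vector is $y^s$, and $y^s_1>0$.

So every flag of length less than $n$ passes the test, but $f$ is not lexicographically proper. By Theorem 3.11, there is no strong multiplier for the choice $F_k=\partial f_k(0)$.

Lexicographic properness is strictly weaker than Geoffrion proper efficiency, even at efficient points.

*Example 3.14.* Let $S=C=\mathbb R^2$, $\bar x=0$, $f(0)=0$, and
$$f(x)=\Big(\frac{|x_2|^3}{\|x\|^2},\ -\frac{x_2^2}{\|x\|}\Big)\qquad(x\ne0).$$
This map is positively homogeneous and $C^1$ away from the origin, hence Lipschitz. The origin is efficient. It is not a local Geoffrion properly efficient solution, because $-f_2/f_1=\|x\|/|x_2|$ is unbounded near it.

For a unit vector $u\ne\pm e_1$ we have $f_1(u)>0$. At $\pm e_1$ both $f$ and its derivative vanish. Hence $f$ is lexicographically proper, and $\Lambda(F)$ is nonempty and bounded for every choice $F$.

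The weights have no lower bound that is uniform in $F$. For $0<c\le1/2$, we have $\sigma_{W_c}(f(u))=(1-c)f_1(u)+cf_2(u)<0$ at unit vectors $u\neq e_1$ close to $e_1$. By Theorem 3.11, some choice has no multiplier with $\lambda\in W_c$.

We now allow nonsmooth equalities and use the limiting normal cone.

THEOREM 3.15. *Let Assumption 3.1 and (CQ$_M$) hold, and let $W\subset\Delta$ be nonempty and convex. Suppose that $f^+(\bar x;\cdot)$ is $W$-proper on $L_M$, which is the case if it is $W$-proper on $T^B(S,\bar x)$. Then, for every choice $F$, the set $\Lambda_M(F)$ is bounded and contains a multiplier with $\lambda\in W$.*

*Proof.* By Lemma 3.10(b), $L_M\subset T^B(S,\bar x)$, which justifies the assertion about the two cones. Theorem 3.7(a) gives $\lambda\in W$ with $0\in\sum_k\lambda_kF_k+N(L_M,0)$. Lemma 3.10(b) then supplies $(\mu,\gamma)$, and Lemma 3.9 gives boundedness. $\square$

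THEOREM 3.16. *Let Assumption 3.1 and (CQ$_M$) hold, and let $\bar x$ be a local Geoffrion properly efficient solution with bound $\beta$. For every choice $F$:*

(a) *some multiplier in $\Lambda_M(F)$ satisfies*
$$\min_k\lambda_k\ge\frac1{(p-1)(1+\beta)};$$

(b) *every multiplier in $\Lambda_M(F)$ satisfies $\|(\mu,\gamma)\|_1\le R(F)/\kappa_M$;*

(c) *if $h$ is $C^1$, then $\Lambda(F)$ is nonempty, and it is bounded if and only if (CQ) holds.*

*At a local isolated efficient solution with constant $M$, where the $f_k$ have Lipschitz constant $\ell\ge M$, the bound in (a) may be taken to be $M/((p-1)(\ell+M))$.*

*The bounds in (a) and (b) cannot be improved. If (CQ$_M$) fails, there are objectives having $\bar x$ as an isolated efficient solution, and a choice $F$, for which $\Lambda_M(F)$ is unbounded.*

*Proof.* Part (a) follows from Lemma 3.5 and Theorem 3.15. For isolated efficient solutions take $\beta=\ell/M$. Part (b) is Lemma 3.9. Part (c) follows from $\Lambda_M(F)\subset\Lambda(F)$, Lemma 3.9 and the last assertion of Theorem 3.11.

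To see that (a) is sharp, take $S=C=\mathbb R_+$, $\bar x=0$ and $f(x)=(x,-\beta x,\dots,-\beta x)$, with $F_k=\{\nabla f_k(0)\}$. The origin is isolated efficient with $M=1$ and $\ell=\beta$. The multiplier condition reads $\lambda_1\ge\beta(1-\lambda_1)$, that is,
$$\lambda_2+\dots+\lambda_p\le\frac1{1+\beta}.$$
So some weight is at most $1/((p-1)(1+\beta))$.

Finally, for any constraints and any $R>0$, take $f_k(x)=R\|x-\bar x\|$ and $F_k=R\mathbb B$. Then $\bar x$ is isolated efficient, and
$$\Lambda_M(F)=\Delta\times\{(\mu,\gamma)\in\mathcal M:Z_M(\mu,\gamma)\cap R\mathbb B\ne\emptyset\}.$$
By homogeneity and Lemma 3.9, this set attains the bound in (b) if $\kappa_M>0$, and is unbounded if $\kappa_M=0$. $\square$

*Remark 3.17.* Condition (CQ2) of [2] requires that the $\nabla h_j(\bar x)$ be linearly independent and that, for each $k$, some nonzero $d\in\operatorname{int}T^c(C,\bar x)$ satisfy
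$$\nabla h(\bar x)d=0,\qquad\sigma_{G_i}(d)<0\ \ (i\in I(\bar x)),\qquad\sigma_{F_s}(d)<0\ \ (s\ne k).$$
Pairing a relation $0\in Z(\mu,\gamma)$ with $d$ shows that $\mu$ and the normal vector vanish. Linear independence then gives $\gamma=0$. Thus (CQ2) implies (CQ), and Theorem 3.16 contains Theorems 3.11 and 3.13 of [2] for closed $C$.

Closedness of $C$ is not stated in [2], but it is needed there. Take
$$C=\{x\in\mathbb R^2:x_2\ne0\}\cup\{0\},\qquad h(x)=x_2,\qquad f(x)=(x_1,x_1).$$
Then $S=\{0\}$, the Clarke tangent cone is $\mathbb R^2$, and (CQ2) holds with $d=-e_1$ for the gradient choice. No multiplier exists for that choice.

Moreover, (CQ2) and $\Lambda(F)\ne\emptyset$ imply $p\le n-q+1$. To see this, write $\sum_k\lambda_k\xi_k+z=0$ with $\xi_k\in F_k$ and $z\in Z(\mu,\gamma)$. Let $\Pi$ be the orthogonal projection onto $\ker\nabla h(\bar x)$. If $p>n-q+1$, Carathéodory's theorem expresses $-\Pi z$ as a convex combination $\sum_{s\ne k}\lambda_s'\Pi\xi_s$ for some $k$. The direction $d$ corresponding to this $k$ lies in $L$, so
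$$0\le-\langle z,d\rangle=\sum_{s\ne k}\lambda'_s\langle\xi_s,d\rangle<0,$$
a contradiction.

The limiting cone gives more information even for linear data.

*Example 3.18.* Let $C=\{x\in\mathbb R^3:x_1,x_2\ge0,\ x_1x_2=0\}$, $h(x)=x_1-x_2$ and $f(x)=(x_3,-x_3)$, with $F_k=\{\nabla f_k(0)\}$. The origin is isolated efficient, and
$$N(C,0)=\{\eta:\eta_3=0,\text{ and }\eta_1\eta_2=0\text{ or }\eta_1,\eta_2\le0\},\qquad N^c(C,0)=\mathbb R^2\times\{0\}.$$
Here $\operatorname{int}T^c(C,0)=\emptyset$, (CQ) fails, and $\Lambda(F)=\{(\frac12,\frac12)\}\times\mathbb R$. On the other hand, (CQ$_M$) holds and $\Lambda_M(F)=\{(\frac12,\frac12,0)\}$.

We end with a sufficient condition for proper efficiency. Example 3.13 shows that the Kuhn-Tucker condition does not characterize proper efficiency for nonsmooth convex problems. Its lexicographic form does, with no constraint qualification. The equivalence of (a) and (b) below goes back to Geoffrion [10].

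COROLLARY 3.19. *Let the $f_k$ be finite convex functions, let $S$ be closed and convex, and let $\bar x\in S$. The following are equivalent.*

(a) *The point $\bar x$ minimizes $\langle\lambda,f\rangle$ on $S$ for some $\lambda\in\Delta$.*

(b) *The point $\bar x$ is a local Geoffrion properly efficient solution.*

(c) *The map $f^+(\bar x;\cdot)$ is lexicographically proper on $T^B(S,\bar x)$.*

*Proof.* We noted after Definition 3.2 that (a) implies (b). Lemma 3.5 shows that (b) implies (c). Under (c), apply Theorem 3.7(a) with $F_k=\partial f_k(\bar x)$ and the convex cone $T^B(S,\bar x)$. It gives $\lambda\in\Delta$ with
$$0\in\sum_k\lambda_k\partial f_k(\bar x)+N(S,\bar x),$$
and (a) follows by convexity. $\square$
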